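# Minimum Variance Estimation of Sparse Signals in Non-Gaussian Noise and in Gaussian Noise of Unknown Variance

Claude

*Autonomous unpublished manuscript*

***Abstract*—The Barankin bound for a sparse signal in noise is known exactly when the noise is white and Gaussian with known variance. We extend this result in two directions. For arbitrary independent observations with square-integrable likelihood ratios, we determine all valid bias functions, the Barankin bound, and the locally minimum variance estimator. We then treat white Gaussian noise of unknown variance, for unbiased estimation and for the bias of any odd, polynomially bounded scalar rule, such as hard or soft thresholding. For dimension $N$ and sparsity $S$, we give an explicit formula that is exact for $S=1$ and $S=N-1$. Its relative error is $O(\sqrt S\ln^2N/(N-S))$, uniformly in the signal, whenever this quantity is small. The resulting range of validity is optimal up to logarithmic factors. For fixed $N$ and $S$, not knowing the noise variance halves the high-SNR exponent of the bound for off-support entries.**

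***Index Terms*—Sparsity, Barankin bound, nuisance parameter, non-Gaussian noise, reproducing kernel Hilbert space, unbiased estimation.**

## I. Introduction

Suppose that a deterministic vector is observed as

$$\mathbf y=\mathbf x+\mathbf n,\qquad \mathbf x\in\mathcal X_S\triangleq\{\mathbf x'\in\mathbb R^N:\|\mathbf x'\|_0\le S\},\tag{1}$$

where $1\le S<N$ is given but the support of $\mathbf x$ is not. With $\mathbf n\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I)$ and $\sigma$ known, this is the *sparse signal in noise model* (SSNM).

Bounds on the minimum variance of unbiased estimators for the SSNM were obtained in [2]. Schmutzhard, Jung, and Hlawatsch [1, Theorem 1] then found an orthonormal basis of the associated *reproducing kernel Hilbert space* (RKHS). It yields the valid bias functions, the Barankin bound, and the *locally minimum variance* (LMV) estimator. The journal version [3] adds lower bounds for general system matrices, again with Gaussian noise of known variance. For a sparse covariance model, [4] gives a lower bound, which at maximal support is shown to be attained for all entries when $S=1$. Sparse models with unknown noise level have been studied under minimax criteria [5], [6], but those results do not determine the Barankin bound.

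This paper makes two contributions.

1. Theorem 1 extends [1, Theorem 1] to independent observations with square-integrable likelihood ratios. Each observation may have its own nuisance parameter, and the bias is arbitrary. The theorem also reduces validity and the Barankin bound to finitely many problems with known support.

2. Theorem 2, the main result, treats Gaussian noise with a *common unknown variance*. The shared parameter destroys the product structure behind [1] and Theorem 1. For the mean functions of odd, polynomially bounded scalar rules, we find the bound exactly when $S\in\{1,N-1\}$. We find it up to a factor $1+o(1)$, uniformly in the signal, when $N-S\gg\sqrt S\ln^2N$, and also at high signal-to-noise ratio (SNR) for every fixed $N,S$. An explicit estimator has the same accuracy.

Sections II and III recall the estimation problem and its RKHS formulation. Section IV treats independent observations. The results for unknown variance are stated in Section V and proved in Section VI.

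## II. Review of Minimum Variance Estimation

Consider distributions $\{\mathsf P_\theta\}_{\theta\in\Theta}$ and a nominal parameter $\theta_0$. We write $\mathsf E=\mathsf E_{\theta_0}$, $\langle a,b\rangle=\mathsf E\{ab\}$, and $\|a\|^2=\langle a,a\rangle$. The variance of a vector estimator is a sum over its entries, so it suffices to study scalar estimators $a(\mathbf y)$.

Prescribing a bias amounts to prescribing a mean:

$$\mathsf E_\theta\{a(\mathbf y)\}=\gamma(\theta)\quad\text{for all }\theta\in\Theta.\tag{2}$$

We call $\gamma$ *valid* if some $a$ with $\|a\|<\infty$ satisfies (2). The infimum $L_\gamma$ of the variance at $\theta_0$ over these estimators is the Barankin bound [7]. An estimator attaining it is LMV.

## III. The RKHS Framework

Suppose that the likelihood ratios $\rho_\theta=d\mathsf P_\theta/d\mathsf P_{\theta_0}$ exist and have finite norm. Let $\mathcal L$ be their closed linear span, and let $\mathcal H(R)$ be the RKHS with kernel $R(\theta,\theta')=\langle\rho_\theta,\rho_{\theta'}\rangle$. Since $\mathsf E_\theta\{a\}=\langle a,\rho_\theta\rangle$, the following facts hold [8].

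1.) Mapping an estimator to its mean function is an isometry of $\mathcal L$ onto $\mathcal H(R)$.

2.) A function $\gamma$ is valid if and only if $\gamma\in\mathcal H(R)$. In that case $L_\gamma=\|\gamma\|^2_{\mathcal H(R)}-\gamma^2(\theta_0)$.

3.) The LMV estimator is the projection onto $\mathcal L$ of any finite-norm solution of (2).

## IV. Minimum Variance Estimation for Independent Observations

### A. The Model

Let $y_i\sim\mathsf P_{i,\theta_i}$, $i\in[N]\triangleq\{1,\dots,N\}$, be independent, with $\theta_i\in\Theta_i$. Each $\Theta_i$ has a nonempty subset $\Theta_i^0$ of null values. Put

$$\mathcal S(\theta)=\{i:\theta_i\notin\Theta_i^0\},\quad \Theta=\{\theta:|\mathcal S(\theta)|\le S\},\quad \Theta_I=\{\theta:\mathcal S(\theta)\subseteq I\}.$$

For (1) with independent noise of known distribution, $\theta_i=x_i$ and $\Theta_i^0=\{0\}$. Larger null sets allow a separate nuisance parameter for each $y_i$.

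We fix $\theta_0\in\Theta$ and assume that all ratios $\rho_{i,\theta_i}=d\mathsf P_{i,\theta_i}/d\mathsf P_{i,\theta_{0,i}}$ exist and have finite norm. Let $\mathcal A_i\subseteq\mathcal B_i$ be their closed spans over $\Theta_i^0$ and $\Theta_i$, respectively.

Choose an orthonormal basis of $\mathcal A_i$ and extend it to an orthonormal basis $\{\phi_{i,p}\}_p$ of $\mathcal B_i$. For a multi-index $\mathbf p$, set $\phi_{\mathbf p}(\mathbf y)=\prod_i\phi_{i,p_i}(y_i)$ and $\mathcal S(\mathbf p)=\{i:\phi_{i,p_i}\notin\mathcal A_i\}$.

### B. Valid Bias Functions, Minimum Variance, and LMV Estimator

**Theorem 1:** Under the assumptions of Section IV-A, the following statements hold.

1.) The functions $\psi_{\mathbf p}(\theta)=\prod_i\mathsf E_{\theta_i}\{\phi_{i,p_i}(y_i)\}$ with $|\mathcal S(\mathbf p)|\le S$ form an orthonormal basis of $\mathcal H(R)$.

2.) A function $\gamma$ is valid if and only if, for every $I$ with $|I|=S$, some finite-norm estimator has mean $\gamma$ on $\Theta_I$.

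3.) For valid $\gamma$ and $|I|\le S$, let $a_I$ be the estimator of least norm with mean $\gamma$ on $\Theta_I$. Put $\lambda_i=(-1)^{S-i}\binom{N-i-1}{S-i}$. The LMV estimator and its variance are

$$\hat a=\sum_{|I|\le S}\lambda_{|I|}\,a_I,\qquad L_\gamma=\sum_{|I|\le S}\lambda_{|I|}\|a_I\|^2-\gamma^2(\theta_0).\tag{3}$$

*Proof:* We use a decomposition of Hoeffding type [9]; see [10] for the version with general commuting projections. The spaces

$$\mathcal W_J=\bigotimes_{i\in J}(\mathcal B_i\ominus\mathcal A_i)\otimes\bigotimes_{i\notin J}\mathcal A_i,\qquad J\subseteq[N],$$

are mutually orthogonal, and $\{\phi_{\mathbf p}:\mathcal S(\mathbf p)=J\}$ is an orthonormal basis of $\mathcal W_J$. Since $\Theta_I$ is a Cartesian product, the closed span of its likelihood ratios is

$$\mathcal L_I=\bigotimes_{i\in I}\mathcal B_i\otimes\bigotimes_{i\notin I}\mathcal A_i=\bigoplus_{J\subseteq I}\mathcal W_J.$$

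Hence $\mathcal L=\bigoplus_{|J|\le S}\mathcal W_J$, and the isometry of Section III gives statement 1.

Necessity in statement 2 is clear. Conversely, under the stated condition, $a_I$ exists for every $|I|\le S$ and lies in $\mathcal L_I$. For $J\subseteq I$, the estimators $a_I$ and $a_J$ have equal means on $\Theta_J$, so $a_I-a_J\perp\mathcal W_J$. The $\mathcal W_J$-component of $a_I$ is therefore the same for all $I\supseteq J$. Call it $b_J$.

The projection of $\hat a=\sum_{|J|\le S}b_J\in\mathcal L$ onto $\mathcal L_I$ is $\sum_{J\subseteq I}b_J=a_I$. Thus $\hat a$ has mean $\gamma$ on all of $\Theta$ and is LMV.

Finally, with $n=N-|J|$ and $s=S-|J|$, Vandermonde's identity gives

$$\sum_{I\supseteq J,\ |I|\le S}\lambda_{|I|}=\sum_{i=0}^s\binom ni\binom{s-n}{s-i}=1.$$

Together with $\|a_I\|^2=\sum_{J\subseteq I}\|b_J\|^2$, this proves (3). ∎

For the SSNM with $\sigma=1$, take $\phi_{i,p}(y)=e^{-x_{0,i}y}H_p(y+x_{0,i})/\sqrt{p!}$, with the probabilists' Hermite polynomials $H_p$. Then

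$$\psi_{\mathbf p}(\mathbf x)=e^{\|\mathbf x_0\|_2^2/2-\mathbf x_0^T\mathbf x}\,\mathbf x^{\mathbf p}/\sqrt{\mathbf p!}\,.$$

Under the congruence used in [1], this is the basis of [1, Theorem 1].

### C. Diagonal Bias Function

Let $K=\mathcal S(\theta_0)$, and let $\Pi_i$ be the projection onto $\mathcal A_i$.

**Corollary 1:** In the setting of Theorem 1, let $\gamma(\theta)=\mathsf E_\theta\{g(y_k)\}$ with $g\in\mathcal B_k$. If $|K\cup\{k\}|\le S$, then $g(y_k)$ is LMV. Otherwise,

$$\hat a=g-(g-\Pi_kg)\prod_{j\in K}(1-\Pi_j1),\qquad L_\gamma=\operatorname{var}(g)-\|g-\Pi_kg\|^2\prod_{j\in K}\big(1-\|\Pi_j1\|^2\big).$$

If also $\Theta_i^0=\{0\}$ for all $i$, the latter becomes

$$L_\gamma=\operatorname{var}(g)\Big[1-\prod_{j\in K}\big(1-\|\rho_{j,0}\|^{-2}\big)\Big].\tag{4}$$

*Proof:* The constant $1$ lies in every $\mathcal B_i$, and in $\mathcal A_i$ for $i\notin K$. Hence $g\in\mathcal L_{K\cup\{k\}}$, which settles the first case. In the second case, projection onto $\mathcal L$ removes only the $\mathcal W_{K\cup\{k\}}$-component, which is the displayed product. For (4), use $\Pi_kg=\mathsf E\{g\}$ and $\Pi_j1=\rho_{j,0}/\|\rho_{j,0}\|^2$. ∎

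We give three examples with $|K|=S$ and $k\notin K$.

1.) For the SSNM, $\mathcal B_k$ contains every function of finite norm, and $\|\rho_{j,0}\|^{-2}=e^{-x_{0,j}^2/\sigma^2}$. Thus (4) agrees with [1, Eq. (15)] when $\gamma(\theta_0)=0$. Otherwise the second moment in that equation must first be centered, as a constant $\gamma$ shows.

2.) For Laplace noise with density $f(t)=\frac12e^{-|t|}$, the space $\mathcal B_k$ again contains every function of finite norm, since $(1-d^2/dt^2)(a*f)=a$. The bound for unbiased estimation of $x_k$ is

$$2\Big[1-\prod_{j\in K}\Big(1-\frac{3}{2e^{|x_{0,j}|}+e^{-2|x_{0,j}|}}\Big)\Big].$$

3.) In the covariance model of [4], $y_i\sim\mathcal N(\mathbf 0,(x_i+\sigma^2)\mathbf I_{r_i})$ with $0\le x_i<2x_{0,i}+\sigma^2$. By completeness of $\|y_k\|_2$, the unbiased estimator $\|y_k\|_2^2/r_k-\sigma^2$ lies in $\mathcal B_k$. So (4) gives the exact bound for every $S$, with

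$$\operatorname{var}(g)=\frac{2\sigma^4}{r_k},\qquad \|\rho_{j,0}\|^{-2}=\Big(1-\frac{x_{0,j}^2}{(x_{0,j}+\sigma^2)^2}\Big)^{r_j/2}.$$

## V. Unknown Noise Variance

We return to (1) with $\mathbf n\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I)$. Now $\theta=(\mathbf x,\sigma)\in\mathcal X_S\times T$, where $T\subseteq(0,\infty)$ is any open interval containing the nominal value $\sigma_0$. We prescribe

$$\gamma(\mathbf x,\sigma)=\mathsf E_{\mathbf x,\sigma}\{g(y_k)\},\tag{5}$$

where $g$ is odd, measurable, polynomially bounded, and not almost everywhere zero. Unbiased estimation corresponds to $g(y)=y$. Hard and soft thresholding with a fixed threshold are also included.

Let $K$ be the support of $\mathbf x_0$. If $|K\cup\{k\}|\le S$, then $g(y_k)$ is LMV, since by Corollary 1 it is optimal even for known $\sigma$. We therefore assume $|K|=S$ and $k\notin K$, and set

$$\Lambda=\frac{L_\gamma}{\operatorname{var}(g)},\qquad d=N-S,\qquad \xi_j=\frac{|x_{0,j}|}{\sigma_0},\qquad \xi_{\min}=\min_{j\in K}\xi_j.$$

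Let $\Phi_m(s)$ be the average of $e^{s\omega_1}$ over unit vectors $\boldsymbol\omega\in\mathbb R^m$. Thus $\Phi_1=\cosh$, and $\Phi_m(s)=\Gamma(\frac m2)(2/s)^{m/2-1}I_{m/2-1}(s)$ in terms of the modified Bessel function. With $\chi_m$ the length of a standard Gaussian vector in $\mathbb R^m$, define

$$\beta_m(\xi)=e^{-\xi^2/2}\,\mathsf E\Big\{\frac1{\Phi_m(\xi\chi_m)}\Big\},\qquad C_m=\frac{2^{1-m/2}}{\Gamma(m/2)}\int_0^\infty\frac{s^{m-1}}{\Phi_m(s)}\,ds,$$

$$\Lambda_*=1-\prod_{j\in K}\big(1-\beta_d(\xi_j)\big),\qquad \Lambda_0=1-\prod_{j\in K}\big(1-e^{-\xi_j^2}\big).$$

By (4), $\Lambda_0$ is the normalized bound for known variance.

**Theorem 2:** For the mean function (5), with $|K|=S$ and $k\notin K$, the following statements hold.

1.) If $S=1$ or $S=N-1$, then $\Lambda=\Lambda_*$.

2.) There is an absolute constant $C$ such that, for all such $\mathbf x_0$,

$$\Big|\frac{\Lambda}{\Lambda_*}-1\Big|\le C\varepsilon\qquad\text{whenever}\qquad\varepsilon\triangleq\frac{\sqrt S\,\ln^2N}{N-S}\le\frac1{128}.$$

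3.) For fixed $N,S$ and $\xi_{\min}\to\infty$,

$$\Lambda\sim\Lambda_*\sim C_d\sum_{j\in K}\xi_j^{-d}e^{-\xi_j^2/2}.$$

4.) If $N\to\infty$ and $2\le N-S=o(\sqrt{N/\ln N})$, there are vectors $\mathbf x_0$ for which $\Lambda_*\to0$ while eventually $\Lambda\ge3/4$.

Statements 1–3 remain true when $\Lambda$ is replaced by the normalized variance of the estimator (12) below, which has mean (5) for all $\sigma>0$.

Statement 2 covers, for large $N$, every sparsity $S\le N-N^{1/2+\delta}$ with fixed $\delta>0$. Statement 4 shows that the exponent $1/2$ cannot be lowered. The next result says when the formula of [1] survives the loss of $\sigma$.

**Corollary 2:** In the setting of Theorem 2, suppose that $\varepsilon\to0$ and $\xi_{\min}^4/(N-S)\to\kappa\in[0,\infty]$. Then $\Lambda/\Lambda_0\to e^{\kappa/2}$.

None of these statements depends on the length of $T$. In particular, an arbitrarily small uncertainty about $\sigma$ changes the high-SNR exponent from $\xi_{\min}^2$ to $\xi_{\min}^2/2$.

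## VI. Proofs for Unknown Noise Variance

After scaling and sign changes, $\sigma_0=1$ and $x_{0,j}=\xi_j$ for $j\in K$. Note that $\gamma(\theta_0)=0$. The set $Z=[N]\setminus(K\cup\{k\})$ has $d-1$ elements. We abbreviate

$$p_j=e^{-\xi_j^2},\quad\tau_j=\beta_1(\xi_j),\quad Q=\sum_{j\in K}p_j,\quad B=\sum_{j\in K}\beta_d(\xi_j),\quad\mu=\sum_{j\in K}e^{-\xi_j^2/2}.$$

### A. A Single Block

For $\mathbf z\in\mathbb R^m$, let

$$w_{m,\xi}(\mathbf z)=e^{-\xi z_1}/\Phi_m(\xi\|\mathbf z\|_2).$$

This function has average $1$ on every sphere centered at the origin. Since $\Phi_m\ge1$, all its Gaussian moments are finite.

For $\mathbf z\sim\mathcal N(\xi\mathbf e_1,\mathbf I)$, a change of measure gives

$$\mathsf E\{w_{m,\xi}\,h\}=e^{-\xi^2/2}\,\mathsf E_{\mathcal N(\mathbf 0,\mathbf I)}\{h(\mathbf z)/\Phi_m(\xi\|\mathbf z\|_2)\}.$$

This equals $\beta_m(\xi)$ whenever $h\ge0$ has all spherical averages equal to $1$. The constant $1$ has this property. So does $w_{l,\xi}(z_1,\dots,z_l)$ for $l\le m$, as one sees by first averaging over rotations of its $l$ arguments. Hence

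$$\mathsf E\{w_{m,\xi}\}=\mathsf E\{w_{m,\xi}\,w_{l,\xi}\}=\beta_m(\xi),\qquad 1\le l\le m.\tag{6}$$

**Lemma 1:** The function $\beta_m(\xi)$ is nonincreasing in $m$ and in $\xi>0$. As $\xi\to\infty$, $\xi^me^{\xi^2/2}\beta_m(\xi)$ increases to $C_m<\infty$. Moreover,

$$e^{-\xi^2}\le\beta_m(\xi)\le e^{-\xi^2/2}\Big(1+\frac{2\xi^2}m\Big)^{-m/4}\le e^{-\xi^2+\xi^4/(2m)},\tag{7}$$

$$\beta_m(\xi)\ge(1-\eta^2)^{m/2}e^{-\xi^2/(1+\eta)},\qquad0\le\eta<1.\tag{8}$$

*Proof:* By (6) and Cauchy–Schwarz, $\beta_m^2\le\beta_m\beta_l$ for $l\le m$. Monotonicity in $\xi$ holds because $\Phi_m$ increases. The limit follows by substituting $s=\xi\chi_m$ and using monotone convergence. It is finite because $\Phi_m$ grows exponentially.

Let $\rho$ be the likelihood ratio of $\mathcal N(\mathbf 0,(1-\eta)\mathbf I)$ with respect to $\mathcal N(\xi\mathbf e_1,\mathbf I)$. Then $\mathsf E\{w_{m,\xi}\rho\}=1$ and $\mathsf E\{\rho^2\}=(1-\eta^2)^{-m/2}e^{\xi^2/(1+\eta)}$. Cauchy–Schwarz gives (8), and $\eta=0$ gives the first inequality in (7).

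For the second inequality, write $\Phi=\Phi_m$ and $A=\Phi'/\Phi$. The Bessel equation $(s^{m-1}\Phi')'=s^{m-1}\Phi$ and monotonicity of $\Phi$ imply $0\le A(s)\le s/m$. Let $F(\xi)=\mathsf E\{1/\Phi(\xi\chi_m)\}$. Integration by parts against the density of $\chi_m$ yields

$$-F'(\xi)=\mathsf E\Big\{\frac{\chi_mA}{\Phi}\Big\}=\xi\,\mathsf E\Big\{\frac{1-2A^2}{\Phi}\Big\}\ge\xi F(\xi)+\frac{2\xi^2}mF'(\xi),$$

where $A$ and $\Phi$ are evaluated at $\xi\chi_m$. Thus $-F'/F\ge\xi/(1+2\xi^2/m)$. Integrating from $F(0)=1$ gives the second inequality. The third uses $\ln(1+t)\ge t-t^2/2$. ∎

By (7) and Cauchy–Schwarz,

$$Q\le B\le\sum_j\tau_j\le\mu\le\sqrt{SQ}.\tag{9}$$

### B. Lower Bounds

**Lemma 2:** We have $\Lambda\ge\Lambda_0$ and $\Lambda\ge B/(1+\mu)$. If $S=1$ or $d=1$, then $\Lambda\ge\Lambda_*$. If all $\xi_j$ equal $\xi$, then

$$\Lambda\ge\mathsf P\{\mathrm{Bin}(S,q)\ge d\},\qquad q=(1+\xi^2)^{-1/2}e^{-(1+\xi^2)/2}.\tag{10}$$

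*Proof:* The first bound follows by keeping only the constraints with $\sigma=1$.

Let $a$ be a finite-norm estimator with mean (5). Take $D\subseteq[N]\setminus\{k\}$ with $|D|\ge d$. The parameters with $\mathbf x_D=\mathbf 0$ and $\sigma\in T$ all belong to the model. They form an exponential family with statistic $(\mathbf y_{D^c},\|\mathbf y\|_2^2)$ and an open set of natural parameters. Such a statistic is complete [11, Theorem 4.3.1].

In this family, conditioning on the statistic means averaging over rotations of $\mathbf y_D$. Since $a-g(y_k)$ has mean zero throughout the family, its rotation average vanishes almost everywhere.

Consider a finite-norm function of the form

$$W_D=e^{-\mathbf x_{0,D}^T\mathbf y_D}\,G\big(\|\mathbf y_D\|_2,\mathbf y_{D^c\setminus\{k\}}\big).$$

The product of $g(y_k)W_D$ with the nominal density is invariant under rotations of $\mathbf y_D$. Also, $\|gW_D\|=\|g\|\|W_D\|<\infty$. Hence $\langle a-g,gW_D\rangle=0$.

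For any nonzero finite sum $W$ of such functions, with possibly different sets $D$, we obtain $\langle a,gW\rangle=\|g\|^2\mathsf E\{W\}$. Cauchy–Schwarz now gives

$$\Lambda\ge(\mathsf E\{W\})^2/\mathsf E\{W^2\}.\tag{11}$$

We apply (11) with three choices of $W$.

First take $W=\sum_{j\in K}w_j$, where $w_j=w_{d,\xi_j}(y_j,\mathbf y_Z)$. By (6), $\mathsf E\{W\}=\sum_j\mathsf E\{w_j^2\}=B$. Integrating $w_j$ over $y_j$ alone gives at most $e^{-\xi_j^2/2}$. So $\mathsf E\{w_iw_j\}\le\beta_d(\xi_i)e^{-\xi_j^2/2}$ for $i\ne j$, and $\mathsf E\{W^2\}\le B(1+\mu)$. This proves $\Lambda\ge B/(1+\mu)$. For $S=1$ there are no cross terms, and $\Lambda\ge B=\Lambda_*$.

For $d=1$, take

$$W=1-\prod_{j\in K}(1-w_j)=\sum_{j\in K}w_j\prod_{i\in K,\,i<j}(1-w_i).$$

The $w_j$ are now independent, so (6) gives $\mathsf E\{W\}=\mathsf E\{W^2\}=\Lambda_*$.

For (10), let $\pi_j=e^{-(1+\xi y_j)^2/2}\in(0,1]$, which has mean $q$. Take

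$$W=\sum_{D\subseteq K,\ |D|\ge d}\ \prod_{j\in D}\pi_j\prod_{j\in K\setminus D}(1-\pi_j).$$

We may assume $S\ge d$, since (10) is trivial otherwise. Each summand has the form $W_D$, and $0<W\le1$. Thus (11) gives $\Lambda\ge\mathsf E\{W\}$, which is the stated binomial probability. ∎

### C. An Explicit Estimator

We start from the correction $\prod_j\tanh(\xi_jy_j)$ of [2] and add one term for each nonempty $J\subseteq K$. In that term, the coordinates in $Z$ are divided among the members of $J$, each of which uses its share as a noise reference.

Put $m_J=\lceil d/|J|\rceil$. Since $|J|(m_J-1)\le d-1$, we can choose disjoint sets $Z_{J,j}\subseteq Z$, $j\in J$, each of size $m_J-1$. Define

$$t_j=\tanh(\xi_jy_j)=1-w_{1,\xi_j}(y_j),\qquad v_{J,j}=w_{1,\xi_j}(y_j)-w_{m_J,\xi_j}(y_j,\mathbf y_{Z_{J,j}}),$$

$$\tilde a(\mathbf y)=g(y_k)\Big(1-\sum_{J\subseteq K}u_J\Big),\qquad u_J=\prod_{j\in J}v_{J,j}\prod_{j\in K\setminus J}t_j.\tag{12}$$

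**Lemma 3:** The estimator $\tilde a$ has mean (5) for all $\mathbf x\in\mathcal X_S$ and $\sigma>0$. Let $\mathsf J$ be a random subset of $K$ containing each $j$ independently with probability $\tau_j$. Then

$$U\triangleq\frac{\operatorname{var}(\tilde a)}{\operatorname{var}(g)}=\mathsf E\Big\{1-\prod_{j\in\mathsf J}\Big(1-\frac{\beta_{m_{\mathsf J}}(\xi_j)}{\tau_j}\Big)\Big\}.\tag{13}$$

*Proof:* Each $g(y_k)u_J$ is a product of $S+1$ factors that depend on disjoint blocks of coordinates. Every factor has zero spherical averages in its block. An $S$-sparse $\mathbf x$ vanishes on at least one block, and the corresponding factor has mean zero for every $\sigma$. Independence proves the first claim.

Next let $j\in J\setminus J'$. The product $u_Ju_{J'}$ involves $y_j$ only through $v_{J,j}t_j$. The function $v_{J,j}e^{-(y_j-\xi_j)^2/2}$ is even in $y_j$, whereas $t_j$ is odd. Hence the $u_J$ are mutually orthogonal.

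By (6),

$$\mathsf E\{t_j\}=\mathsf E\{t_j^2\}=1-\tau_j,\qquad\mathsf E\{v_{J,j}\}=\mathsf E\{v_{J,j}^2\}=\tau_j-\beta_{m_J}(\xi_j).$$

Therefore $\mathsf E\{u_J^2\}=\mathsf E\{u_J\}$ and $U=1-\sum_J\mathsf E\{u_J\}$, which is (13). ∎

Replacing $\beta_{m_{\mathsf J}}(\xi_j)$ in (13) by $\beta_d(\xi_j)$ gives $\Lambda_*$, and replacing it by $p_j$ gives $\Lambda_0$. Lemmas 1–3 thus imply

$$\Lambda_0\le\Lambda\le U,\qquad\Lambda_0\le\Lambda_*\le U.\tag{14}$$

### D. Proof of Theorem 2

*Statement 1.* If $S=1$ or $d=1$, then $m_J=d$ for every nonempty $J$. Hence $U=\Lambda_*$, and Lemma 2 gives the matching lower bound.

*Statement 3.* Split (13) according to $|\mathsf J|$. Singletons contribute at most $B$. Pairs contribute at most $\sum_{i\ne j}\tau_i\beta_{\lceil d/2\rceil}(\xi_j)$. Larger sets have total probability at most $\mu^3$.

The factor $(1+2\xi^2/m)^{-m/4}$ in (7) decreases in $m$, and $\mu^2\le SB$ by (9). With Lemma 2, we obtain

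$$\frac B{1+\mu}\le\Lambda\le U\le B\Big[1+S\Big(1+\frac{4\xi_{\min}^2}d\Big)^{-d/8}+S\mu\Big].\tag{15}$$

The Bonferroni inequalities and $B\le\mu$ give

$$B(1-\mu)\le\Lambda_*\le B.\tag{16}$$

For fixed $N,S$ and $\xi_{\min}\to\infty$, each of $\Lambda,U,\Lambda_*$ is therefore asymptotic to $B$. Lemma 1 gives the asymptotic form of $B$.

*Statement 2.* Put $\ell=\ln N$. The hypothesis implies $\ell>1$, $\ell^2/d\le\varepsilon$, and $1/N\le\varepsilon$. All implied constants below are absolute.

*Case A: $\xi_{\min}^2\ge6\ell$.* Here $\mu\le N^{-2}$ and

$$(1+4\xi_{\min}^2/d)^{-d/8}\le(1+24\ell/d)^{-d/8}\le e^{-3\ell+36\ell^2/d}=O(N^{-3}).$$

By (15) and (16), each of $\Lambda,U,\Lambda_*$ equals $B(1+O(1/N))$.

*Case B: $\xi_{\min}^2<6\ell$.* Here $\Lambda_0\ge N^{-6}$. By (14), it suffices to prove $U-\Lambda_0=O(\varepsilon)\Lambda_0$. Since $p_j\le\beta_m(\xi_j)\le\tau_j$, telescoping the difference of the products in (13) gives

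$$U-\Lambda_0\le\sum_{j\in K}\Delta_j,\qquad\Delta_j=\mathsf E\Big\{\mathbf 1_{j\in\mathsf J}\,\frac{\beta_{m_{\mathsf J}}(\xi_j)-p_j}{\tau_j}\prod_{i\in\mathsf J\setminus\{j\}}\Big(1-\frac{p_i}{\tau_i}\Big)\Big\}.$$

If $\xi_j^2>16\ell$, then $\Delta_j\le\tau_j\le N^{-8}$. These indices contribute at most $N^{-7}\le\Lambda_0/N$.

For the remaining indices, (7) gives $\beta_{m_J}(\xi_j)\le p_je^{\alpha|J|}$ with $\alpha=128\ell^2/d$. Independence and the inequality $\tau_i-p_i\le\tau_i(1-p_i)$ yield

$$\begin{aligned}\Delta_j&\le p_j\Big[e^\alpha\prod_{i\ne j}\big(1-p_i+(e^\alpha-1)(\tau_i-p_i)\big)-\prod_{i\ne j}(1-p_i)\Big]\\&\le p_j\big[e^{\alpha+(e^\alpha-1)\mu}-1\big]\prod_{i\ne j}(1-p_i).\end{aligned}$$

The last product is at most $e^{1-Q}$. Since $\alpha\sqrt S=128\varepsilon\le1$, we have $e^\alpha-1\le2\alpha$. By (9),

$$\alpha+(e^\alpha-1)\mu\le128\varepsilon(1+2\sqrt Q).$$

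Now use $e^{st}-1\le se^t$ for $0\le s\le1$ and $t\ge0$. The remaining indices contribute at most

$$128\varepsilon\,Q\,e^{2+2\sqrt Q-Q}=O(\varepsilon)\min\{Q,1\}.$$

Finally, $\Lambda_0\ge1-e^{-Q}\ge\frac12\min\{Q,1\}$, which completes Case B.

*Statement 4.* For large $N$, choose all $\xi_j$ equal to the $\xi$ for which $Sq=4d$ in (10). Chebyshev's inequality gives $\Lambda\ge1-4/(9d)>3/4$.

This choice satisfies $\xi\to\infty$, $\xi^2\le2\ln N$, and $Se^{-\xi^2/2}=O(d\xi)$. We bound $\Lambda_*\le S\beta_d(\xi)$ by Lemma 1.

- If $d\ge\xi^4$, then $S\beta_d(\xi)\le Se^{1/2-\xi^2}=O(d^2\xi^2/S)=o(1)$.
- If $6\le d<\xi^4$, then $S\beta_d(\xi)\le S\beta_6(\xi)=O(d\xi^{-5})=O(1/\xi)$.
- If $2\le d<6$, then $S\beta_d(\xi)\le S\beta_2(\xi)=O(1/\xi)$.

Thus $\Lambda_*\to0$. ∎

### E. Proof of Corollary 2

Passing to subsequences, we may assume that either Case A or Case B holds throughout. In Case B, $\kappa=0$, and we have already shown that $\Lambda/\Lambda_0\to1$.

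In Case A, $\Lambda\sim B$ and $\Lambda_0\sim Q$. Also $d\to\infty$ and $\ell/\sqrt d\to0$.

If $\kappa<\infty$, then (7) and (8) with $\eta=\xi^2/d$ give $e^{\xi^2}\beta_d(\xi)\to e^{\kappa/2}$, uniformly for $\xi_{\min}^2\le\xi^2\le\xi_{\min}^2+2\ell$. By monotonicity, indices above this range contribute $O(SN^{-2}e^{-\xi_{\min}^2})=o(Q)$ to both $B$ and $Q$. Hence $B/Q\to e^{\kappa/2}$.

If $\kappa=\infty$, then (8) with $\eta=d^{-1/2}$ gives

$$B/Q\ge(1-1/d)^{d/2}\,e^{\xi_{\min}^2/(1+\sqrt d)}\to\infty.\qquad∎$$

## VII. Conclusion

The exact minimum variance theory of the SSNM extends to all independent observations with square-integrable likelihood ratios, for every valid bias function. For Gaussian noise with a common unknown variance and the mean functions (5), the factor $e^{-\xi^2}$ of the known-variance formula is replaced by $\beta_{N-S}(\xi)$. This replacement is exact for $S\in\{1,N-1\}$. It is asymptotically exact at high SNR for fixed $N,S$, and uniformly in the signal when $N-S\gg\sqrt S\ln^2N$. For a common unknown variance, we have not obtained an exact finite-dimensional formula when $1<S<N-1$, nor treated mean functions other than (5).
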